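\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^\star}
\newcommand{\fs}{\phi^\star}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Untangling Braided Lariats:\\
Exact Variational Smoothing and Minimum-Cost Flow\\
in Almost-Linear Time on Graphs of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smoothing problems in which each vertex of a graph carries a convex
piecewise quadratic loss and each edge carries a convex piecewise linear
penalty on the difference of its ends. The fused lasso, isotonic regression,
barrier constraints and the dual of minimum-cost flow all have this form. On
graphs of bounded treewidth we compute an exact minimizer deterministically
with $N^{1+o(1)}$ arithmetic operations, where $N$ is the total number of
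pieces. The bound does not depend on the magnitude or precision of the data.
For least squares, and for minimum-cost flow with arbitrary real costs,
capacities and demands, the expected time is $N\polylog N$. The best strongly
polynomial bounds that we know for these graphs are quadratic for flows and
quartic for the whole class. On arbitrary graphs the same method lowers the
quartic bound to an expected $O(N^2\log^2N)$.
\end{abstract}

\section{A Subquadratic Introduction}
Take a graph $G=(V,E)$ and compare two tasks. The first fits observations $y$
with a signal whose change across each edge is capped. The second is the dual
of routing demands $b$ at minimum cost, with arc costs $c$ and capacities
$\gamma$:
\begin{align*}
(\text{Fused Barriers})\quad&\min_x\ \tfrac12\|x-y\|^2
 \quad\text{s.t.}\quad |x_v-x_u|\le\lambda_{uv}\ \text{ for }(u,v)\in E,\\
(\text{Dual of Min-Cost Flow})\quad&\min_x\ -\sum_vb_vx_v
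 +\sum_{(u,v)\in E}\gamma_{uv}\,[x_v-x_u-c_{uv}]_+ .
\end{align*}
Both are instances of
\begin{equation}\label{generic}
\min_{x\in\R^V}\ \sum_{v\in V}h_v(x_v)+\sum_{(u,v)\in E}g_{uv}(x_v-x_u),
\end{equation}
where each loss $h_v$ is convex and piecewise quadratic, and each penalty
$g_{uv}$ is convex and piecewise linear. These functions are continuous on a
closed interval, possibly unbounded, and equal $+\infty$ outside it. We write
$N$ for the total number of pieces and assume that a minimizer exists.

When $G$ is a chain, Mo, Shalev-Shwartz and Sh\'artov~\cite{lariat} solve
problems of this form exactly by propagating the subgradient of a partial
minimum. They need linear time for the fused lasso and $O(n\log n)$ time for
barriers, and their closing section turns to other dependency graphs. The
natural next class is that of bounded treewidth. It contains several coupled
sequences, sequences with penalties at several lags, and narrow grids. Explicit
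propagation cannot work on this class, since a partial minimum can have
exponentially many pieces~\cite{disser}. We show that exact solutions are
nevertheless available at almost the price paid on a chain. We count
additions, subtractions, multiplications, divisions and comparisons.

\begin{theorem}\label{main}
Fix $\tau$. If $G$ has treewidth at most $\tau$, an exact minimizer of
\eqref{generic} can be computed deterministically with $N^{1+o(1)}$ operations.
If in addition the nonzero second derivatives of the pieces are within a factor
$N^{O(1)}$ of each other, then $N\polylog N$ operations suffice in
expectation. Both bounds hold for minimum-cost flow with arbitrary real costs,
capacities and demands.
\end{theorem}

The scheme behind this result is also useful without any structure in $G$.

\begin{theorem}\label{general}
On every graph, an exact minimizer of \eqref{generic} can be computed with an
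expected $O(N^2\log^2N)$ operations.
\end{theorem}

On rational input all intermediate numbers have polynomial length, so the
algorithms are strongly polynomial.

The difficulty is that the slopes of the functions may lie at $\Omega(N)$
unrelated scales, and so may their breakpoints. An algorithm that reads the
whole graph once per scale is already quadratic. Section~\ref{sec:abstract}
rounds the slopes so that only $O(N\log N)$ vertices matter, summed over all
scales. Section~\ref{sec:derived} derives Theorem~\ref{general} from this.
Section~\ref{sec:tw} finds the vertices that matter at a given scale in time
close to their number. What is left is a small linear problem with integer
slopes and real breakpoints. Section~\ref{sec:linear} solves it by a second
scaling procedure, which runs over the breakpoints.

Exact near-linear algorithms are known for total variation on chains and
trees~\cite{johnson,kpr} and for Lipschitz isotonic regression on
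trees~\cite{aps}. For minimum-cost flow they are known on two-terminal
series-parallel networks~\cite{booth} and on outerplanar
networks~\cite{kaplan}. At arbitrary bounded treewidth they are known for
maximum flow~\cite{hknr} and shortest paths~\cite{cz}, each of which has only
one of the two kinds of real data. With both kinds present, the best bounds we
know are those for general graphs: Orlin's $O(N^2\log^2N)$ for linear
costs~\cite{orlin93}, and V\'egh's $O(N^4\log N)$ for separable quadratic
costs~\cite{vegh}, which covers the dual of \eqref{generic}. Parametric
cuts~\cite{hochbaum} apply when all penalties have their only kink at zero.
Recent strongly polynomial algorithms treat separable quadratic programs with
small constraint coefficients~\cite{cui} and nonconvex box-constrained programs
on forests~\cite{delpia}. The almost-linear interior point
methods~\cite{brand,dly,dongye} pay for the number of bits in the data. We call
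them only on integers of $O(\log N)$ bits.

Several ingredients are borrowed. Fixing variables after a rounded solve is due
to Tardos~\cite{tardos}, and charging each vertex for logarithmically many
scales is due to Orlin~\cite{orlin93}. Piecewise linear rounding of convex
costs follows Hochbaum and Shanthikumar~\cite{hs}, and skipping idle scales for
quadratic costs follows V\'egh~\cite{vegh}. Working on a compressed graph at
each scale is the strategy of~\cite{orlin13,dosv} for maximum flow. We also use
distance tables~\cite{cz}, mimicking networks~\cite{hknr}, monotonicity of
submodular minimizers~\cite{topkis} and kinetic tournaments~\cite{bgh}. The
parts that we believe to be new are listed in Section~\ref{sec:end}.

Three results serve as black boxes.
\begin{itemize}
\item For a graph with $n$ vertices and bounded treewidth, a tree decomposition
with $O(n)$ bags of bounded size, on a binary tree of depth $O(\log n)$, can be
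found in linear time~\cite{bod,bh}. We call it \emph{balanced}.
\item With $s$ arcs and integer data of magnitude $N^{O(1)}$, an integral
minimum-cost flow can be found deterministically in $s^{1+o(1)}\polylog N$
time~\cite{brand}. At bounded treewidth and with $s\le N^{O(1)}$, the expected
time is $s\polylog N$~\cite{dongye}. We call either algorithm the
\emph{integer solver}.
\item At bounded treewidth, a maximum flow with real capacities can be found in
linear time~\cite{hknr}.
\end{itemize}

\section{Abstract Force Following Algorithm}\label{sec:abstract}
We work with a normal form, to which Section~\ref{sec:reduce} reduces
\eqref{generic}. It consists of a directed graph with $n$ vertices, $m$ arcs
with real lengths $c$, and a \emph{ground} vertex $o$:
\begin{equation}\label{normal}
\min_x\ \sum_{v\ne o}\big(\tfrac12w_vx_v^2-b_vx_v\big)\quad\text{s.t.}\quad
x_o=0,\qquad x_v-x_u\le c_{uv}\ \text{ for each arc }(u,v).
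\end{equation}
Here $w_v\ge0$, the constraints are feasible, and they include $|x_v|\le M$ in
the form of arcs to and from $o$. Of parallel arcs we keep the shortest. We
write $d(u,v)$ for shortest-path distance and $q(S)=\sum_{v\in S}q_v$.

The pair $(w_v,b_v)$ is the \emph{load} of $v$, and
$\phi_v(x)=b_v-w_vx_v$ is its \emph{force}. Force vectors are indexed by
$v\ne o$. A vertex is \emph{floating} if $w_v=0$. Otherwise it is
\emph{anchored}, and we put $y_v=b_v/w_v$ and $r_v=1/w_v$. We also put
$y_o=r_o=0$. For the analysis, fix a minimizer $\xs$ and let $\fs=\phi(\xs)$.

Let $\Lambda$ be the minimum of $\|\phi(x)\|_\infty$ over feasible $x$. For an
anchored vertex, $|\phi_v|\le\Delta$ means $|x_v-y_v|\le\Delta r_v$. Hence
\begin{equation}\label{Lambda}
\Lambda=\max\Big\{0,\ \max_{v\text{ floating}}|b_v|,\
\max_{u\ne v}\frac{y_v-y_u-d(u,v)}{r_u+r_v}\Big\},
\end{equation}
where the last maximum is over anchored vertices and the ground. Indeed, each
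term is a lower bound, and for $\Delta$ equal to the right side the point
$x_v=\min_u\{y_u+\Delta r_u+d(u,v)\}$ is feasible with all forces at most
$\Delta$ in magnitude. If $\Lambda=0$, this point solves \eqref{normal}.

We will often compare a feasible $x$ with $\xs$. Let $\delta=\xs-x$ and
$\theta\ge0$. An arc leaving the set $\{\delta>\theta\}$ is slack at $\xs$, and
an arc entering it is slack at $x$. So on this set $\xs$ can be lowered
slightly and $x$ can be raised slightly. Optimality of $\xs$ and the symmetric
argument give
\begin{equation}\label{exchange}
\fs(\{\delta>\theta\})\ge0,\qquad \fs(\{\delta<-\theta\})\le0 .
\end{equation}

\paragraph{Rounding.}
For $\Delta>0$ and $\phi\neq0$ let
$R_\Delta(\phi)=\operatorname{sign}(\phi)\,\Delta\,(\lceil|\phi|/\Delta\rceil-1)$,
and let $R_\Delta(0)=0$. Thus $R_\Delta$ rounds toward zero and vanishes on
$[-\Delta,\Delta]$. The \emph{rounded problem} replaces the loss of $v$ by a
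convex piecewise linear function $\hat h_v$ with derivative
$-R_\Delta(\phi_v)$. For floating $v$ it is linear. For anchored $v$ its kinks
are $y_v+j\Delta r_v$ for the integers $j\ne0$. In both cases,
\begin{equation}\label{round}
q_v\in-\partial\hat h_v(x_v)\quad\Longrightarrow\quad
|q_v-\phi_v(x)|\le\min\{\Delta,|\phi_v(x)|\}.
\end{equation}

A \emph{$\Delta$-certificate} consists of a feasible $x$, forces
$q_v\in-\partial\hat h_v(x_v)$, and a flow $f\ge0$ on arcs that are tight at
$x$, with net inflow $q_v$ at each $v\ne o$. These are the optimality
conditions of the rounded problem. The flow may also use $n^{O(1)}$
\emph{implied} arcs, that is, inequalities $x_v-x_u\le\ell$ that hold at all
feasible points. We measure the difficulty of scale $\Delta$ by
\[
K=\sum_{v\ne o}\min\{1,|\fs_v|/\Delta\}\ \le\ n .
\]
We claim that every $\Delta$-certificate satisfies
\begin{gather}
\|q-\fs\|_1\le2K\Delta,\label{prox}\\
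f_{uv}>2n\Delta\quad\Longrightarrow\quad(u,v)\text{ is tight at }\xs.\label{heavy}
\end{gather}

An arc $(u,v)$ that carries flow has $\delta_v\le\delta_u$, with strict
inequality exactly when it is slack at $\xs$. So no flow enters
$S=\{\delta>\theta\}$, and the flow leaving $S$ equals $-q(S)\ge0$. Take
$\theta=0$ and pick any $q^\star_v\in-\partial\hat h_v(\xs_v)$. Convexity gives
$q_v\ge q^\star_v$ on $S$. By \eqref{exchange} and \eqref{round},
\[
\sum_{v\in S}|q_v-q^\star_v|=q(S)-q^\star(S)\le\fs(S)-q^\star(S)
\le\sum_{v\in S}\min\{\Delta,|\fs_v|\}.
\]
Replacing $q^\star$ by $\fs$ on the left at most doubles the bound. The set
$\{\delta<0\}$ is symmetric, and on $\{\delta=0\}$ we apply \eqref{round}
directly. This proves \eqref{prox}.

Now let an arc carry flow and be slack at $\xs$. For some $\theta\ge0$ it
leaves $S=\{\delta>\theta\}$ or enters $\{\delta<-\theta\}$. In the first case
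its flow is at most $-q(S)\le\fs(S)-q(S)\le2n\Delta$. The second case is
symmetric. This proves \eqref{heavy}.

\paragraph{Fusing.}
Call an arc \emph{heavy} if its flow exceeds $2n\Delta$. We turn each heavy arc
into an equality by adding its reverse. On a connected component $C$ of heavy
arcs we then have $x_v=x_a+\ell_v$ for a representative $a$ and known offsets
$\ell_v$. If $o\in C$, we set the loads and the $q_v$ in $C$ to zero. Otherwise
we give $a$ the load $\big(\sum_Cw_v,\sum_C(b_v-w_v\ell_v)\big)$ and the value
$q_a=q(C)$, and set the others to zero.

The new feasible set contains $\xs$, and on it the objective changes by a
constant. So $\xs$ remains optimal, and every new minimizer solves the old
problem. Forces add up within a component, so $\|q-\fs\|_1$ does not grow. Only
light arcs cross the boundary of a component, including a singleton. Hence
$|q(C)|\le n^{O(1)}\Delta$, and by \eqref{prox} every force after fusing
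satisfies
\begin{equation}\label{small}
|\fs_v|\le n^{O(1)}\Delta .
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Algorithm 1: Force Following}\\
Set $\Delta\gets\max_v(|b_v|+w_vM)$ and repeat the following \emph{phase}.
\begin{enumerate}\itemsep0pt
\item If $\Lambda=0$, return the point given after \eqref{Lambda}.
\item If $\Lambda\le\Delta$, set $\Delta\gets\Lambda$ and $q\gets0$.
\item Set $\Delta\gets\Delta/2$. Starting from $q$, compute the forces $q$ and
the flow $f$ of a $\Delta$-certificate, in integer multiples of $\Delta$.
\item Fuse the heavy arcs.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Total difficulty.}
Let $K_t$ be the value of $K$ in Step~3 of phase $t$. Put $K_0=0$ and
$\kappa_t=K_t+K_{t-1}$. In Step~3 we have
$\|\fs\|_\infty\ge\Lambda>\Delta$, so $K_t\ge1$.

Step~2 applies in the first phase. Whenever it applies, $q=0$ and $f=0$ belong
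to a $\Lambda$-certificate, so \eqref{prox} and \eqref{small} hold for them
before the halving. When it does not apply, both bounds are inherited from the
previous phase.

At most $2n$ nonzero loads ever exist, since a new one arises only by merging
two or more. A load keeps its force $\fs_v$ throughout its life. It obeys
\eqref{small} in every phase, while $\Delta$ at least halves. So it contributes
$O(\log n)$ to $\sum_tK_t$. To sum up, the algorithm terminates, and with $q$
denoting the starting vector of Step~3,
\begin{equation}\label{budget}
\|q-\fs\|_1\le4\kappa_t\Delta,\qquad \kappa_t\ge1,\qquad
\sum_t\kappa_t=O(n\log n).
\end{equation}
It remains to carry out a phase at a cost governed by $\kappa=\kappa_t$.

We will write the rounded loss relative to the starting vector. For anchored
$v$, the function $\hat h_v$ has a piece of slope $-q_v$. Let $T_v^+$ and
$T_v^-$ be the kinks to the right and to the left of that piece. Then
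\begin{equation}\label{hinges}
\hat h_v(x_v)=\text{const}-q_vx_v+\Delta\sum_{t\in T_v^+}[x_v-t]_+
+\Delta\sum_{t\in T_v^-}[t-x_v]_+ .
\end{equation}
We call these terms the \emph{upper} and \emph{lower hinges} $(v,t)$. A hinge
is \emph{violated} where it is positive.

\section{Derived Algorithms}\label{sec:derived}

\subsection{Piecewise Losses and Penalties}\label{sec:reduce}
We first bring \eqref{generic} to the form \eqref{normal}. Suppose $h_v$ has
second derivative $w>0$ on a piece $[s,t]$. Introduce a new vertex $z$ and the
term
\[
\min_z\ \tfrac12wz^2+\sup_{\theta\in[s,t]}w\theta\,(x_v-z).
\]
Its derivative in $x_v$ is $w$ times the projection of $x_v$ onto $[s,t]$, also
when the piece is unbounded. The supremum is a piecewise linear penalty between
$z$ and $v$. After all such terms are subtracted, $h_v$ is convex and piecewise
linear, and we regard it as a penalty between $o$ and $v$.

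Each penalty is a sum of an affine term, at most two difference constraints,
and terms
\begin{equation}\label{gadget}
\lambda[x_v-x_u-t]_+=\min\{\lambda(z-x_u-t):\ z\ge x_v,\ z\ge x_u+t\},
\qquad\lambda>0 .
\end{equation}
Each term \eqref{gadget} adds a floating vertex adjacent to $u$ and $v$.
Appendix~\ref{app:bounds} supplies the bound $M$. The result has $n,m=O(N)$ and
treewidth $O(\tau)$, and its positive weights are the second derivatives of the
original pieces.

\subsection{Arbitrary Graphs}
We next solve \eqref{normal} with an expected $O(n\log n)$ runs of Dijkstra's
algorithm. Here we store all of $x$ and $f$, contract heavy arcs outright, and
reset $f$ to zero along with $q$. One run of Bellman--Ford gives the first
feasible $x$.

The dual of the rounded problem is a minimum-cost flow problem with net inflows
$q$. It has the uncapacitated arcs of \eqref{normal}, an arc $(o,v)$ of cost
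$t$ for each upper hinge, and an arc $(v,o)$ of cost $-t$ for each lower hinge.
Hinge arcs have capacity $\Delta$. A floating vertex also fits
\eqref{hinges}: we account for $R_\Delta(b_v)-q_v$ by hinges of one kind that
are violated on all of $[-M,M]$.

Start from the old flow with all hinge arcs empty. The point $x$ shows that
every negative residual cycle uses a hinge arc, and hence passes through $o$.
Split $o$ into a source and a sink. Send $\Delta$ units along a shortest path
for as long as its length is negative. Each search is a run of Dijkstra's
algorithm with the previous distances as potentials, since negative reduced
costs occur only at the source and sink. Among parallel hinge arcs only the
cheapest residual one matters. The final distances and flow give a
$\Delta$-certificate.

Successive shortest paths stop at the least source--sink value that attains the
optimum. To bound this value, take any optimal flow and let $q'$ be its forces.
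Decompose its difference from the old flow into simple residual cycles. Cycles
without a hinge arc have nonnegative cost and can be dropped. The others carry
at most the total hinge flow. That total is $\|q'-q\|_1$, because no vertex
uses hinges of both kinds. By \eqref{prox} and \eqref{budget}, a phase thus
makes at most $6\kappa$ augmentations.

It remains to handle $\Lambda$. Let $\Lambda_v$ be the largest ratio in
\eqref{Lambda} for a given $v$. One search computes $\Lambda_v$. One search
with starting labels $y_u+\ell r_u$ lists all $v$ with $\Lambda_v>\ell$, which
also lets us test $\Lambda\le\Delta$. To compute $\Lambda$, let $\ell$ start at
the maximum of the first two terms of \eqref{Lambda}, and repeatedly set
$\ell\gets\Lambda_v$ for a uniformly random listed $v$. The list halves in
expectation, so this takes an expected $O(\log n)$ searches. It is needed at
most $n$ times, because $\Lambda>\Delta$ persists after Step~3 until some arc
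is contracted.

By \eqref{budget}, the expected total is $O(n\log n\,(m+n\log n))$. This is
Orlin's bound for the linear case, and it proves Theorem~\ref{general}. For
example, least squares Lipschitz regression on $n$ points of any metric space
is solved exactly in expected time $O(n^3\log n)$.

\subsection{Minimum-Cost Flow}\label{sec:flow}
Given an exact minimizer of the dual problem from the introduction, saturate
the arcs with $x_v-x_u>c_{uv}$ and empty those with $x_v-x_u<c_{uv}$. The
remaining demands can be routed on the remaining arcs, and any such routing is
optimal. This is a maximum flow problem with two extra vertices, which takes
linear time at bounded treewidth. So the last sentence of Theorem~\ref{main}
follows from the others.

\section{Graphs of Bounded Treewidth}\label{sec:tw}
From now on constants may depend on $\tau$. Fix a balanced decomposition whose
bags have size at most $k$ and all contain $o$. We call its vertices
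\emph{nodes}. Each arc is stored at a node whose bag contains both its ends.
The \emph{home} of a vertex is the highest node whose bag contains it, and the
vertex \emph{belongs} to that node and to all its ancestors. For a node $P$,
let $G_P$ be the graph formed by the bags and arcs in its subtree, and let
$d_P$ be distance in $G_P$. Let $\partial P$ be the intersection of its bag
with that of its parent.

A node $P$ other than the top one is \emph{quiet} if the constraints of $G_P$
have a solution with $|\phi_v|\le\Delta$ for every $v$ belonging to $P$. The
children of a quiet node are quiet. Appendix~\ref{app:ds} gives a data
structure with the following abilities.
\begin{enumerate}\itemsep0pt
\item[(a)] It stores $d_P$ on the bag of $P$, and whether $P$ is quiet.
\item[(b)] Given $a\in\partial P$, it lists the upper hinges of the vertices
belonging to $P$, taken for $q=0$, by increasing \emph{key} $t+d_P(v,a)$. It
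lists the lower hinges by decreasing key $t-d_P(a,v)$. Infinite keys are
omitted. Each entry costs $O(\log n)$.
\item[(c)] It performs an \emph{update}, which adds an arc within a bag or
changes a load, in $O(\log n)$ time.
\item[(d)] It tests whether $\Lambda\le\Delta$, and lowers $\Delta$ to a given
value or to $\Lambda$. Beyond $O(1)$ per call, this costs
$(n+\#\text{updates})\,2^{O(\sqrt{\log n})}$ over the whole run.
\end{enumerate}

Let $O$ be a set of nodes that is closed under taking ancestors. Its
\emph{blocks} are the nodes outside $O$ whose parent is in $O$. Its
\emph{skeleton} consists of the bags and arcs in $O$, together with implied
arcs of length $d_P(a,a')$ for every block $P$ and $a,a'\in\partial P$. The
skeleton has size $O(|O|)$ and bounded treewidth. Its feasible set is the
projection of the feasible set of \eqref{normal}.

\subsection{Eliminating Quiet Blocks}
At the start of Step~3, reset $q_v\gets R_\Delta(b_v)$ at the floating
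vertices. This affects only the support of $q$ and vertices whose home is not
quiet. By \eqref{round} and \eqref{budget}, we then have
$\|q-\fs\|_1\le5\kappa\Delta$.

Let $O$ consist of the top node, the nodes that are not quiet, and the nodes to
which some $v$ with $q_v\ne0$ belongs. If a node below the top is not quiet,
then some vertex belonging to it has $|\fs_v|>\Delta$. If $q_v\ne0$, then
$\min\{\Delta,|\fs_v|\}+|q_v-\fs_v|\ge\Delta$. Hence $|O|=O(\kappa\log n)$.

Let $z$ be feasible for the skeleton of $O$, and let $P$ be a block. Every
extension of $z$ to $G_P$ lies between
\[
\underline z_v=\max_{a\in\partial P}\{z_a-d_P(v,a)\}\qquad\text{and}\qquad
\overline z_v=\min_{a\in\partial P}\{z_a+d_P(a,v)\}.
\]
Both vectors satisfy the constraints of $G_P$, with infinite entries allowed,
and both agree with $z$ on $\partial P$. Since $P$ is quiet and $q=0$ on the
vertices belonging to it, $G_P$ has a solution $p$ that violates none of their
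hinges. Difference constraints are preserved by coordinatewise maximum $\vee$
and minimum $\wedge$. So $(p\vee\underline z)\wedge\overline z$ is a feasible
extension, and it gives every hinge of the block its least possible value at
once.

Put $\underline z_v=\overline z_v=z_v$ on the skeleton. Let $U$ be a set of
upper hinges and $D$ a set of lower hinges. We have shown that the rounded
problem with only these hinges reduces to minimizing
\begin{equation}\label{Phi}
\Phi_{U,D}(z)=-\sum_vq_vz_v+\Delta\!\!\sum_{(v,t)\in U}\![\underline z_v-t]_+
+\Delta\!\!\sum_{(v,t)\in D}\![t-\overline z_v]_+
\end{equation}
over the skeleton. A subscript $*$ will stand for all hinges of one kind. Our
goal is to minimize $\Phi_{*,*}$.

\subsection{Few Hinges Are Violated}
We next show that, for \emph{every} choice of $U$ and $D$,
\begin{equation}\label{few}
\text{a minimizer of }\Phi_{U,D}\text{ violates at most }11\kappa
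\text{ hinges of }U\text{ and at most }11\kappa\text{ of }D .
\end{equation}
If $\xs$ violates $j$ hinges of $v$, then one of $q_v\pm j\Delta$ lies in
$-\partial\hat h_v(\xs_v)$. By \eqref{round},
$j\Delta\le|q_v-\fs_v|+\min\{\Delta,|\fs_v|\}$. So $\xs$ violates at most
$6\kappa$ hinges in all.

Extend the minimizer to a point $x$ as above, and let $S=\{v:x_v<\xs_v\}$.
Raising $x$ on $S$ is feasible, so the corresponding derivative is nonnegative:
\[
\#\{(v,t)\in D: v\in S,\ t>x_v\}\ \le\ -q(S)/\Delta
+\#\{(v,t)\in U: v\in S,\ t\le x_v\}.
\]
By \eqref{exchange}, $-q(S)\le\fs(S)-q(S)\le5\kappa\Delta$. The upper hinges
counted on the right are violated by $\xs$. So are the lower hinges that $x$
violates outside $S$. This proves \eqref{few} for $D$, and the proof for $U$ is
symmetric.

\subsection{Finding the Hinges by Doubling}
For each block $P$ and each $a\in\partial P$, take the two sorted lists from
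(b). For each anchored vertex $a$ of the skeleton, take the two lists of its
own hinges, with keys $t$. There are $O(|O|)$ lists, and a hinge occurs in at
most $k$ of them. We select a prefix of each nonempty list, initially of length
one. Let $U$ and $D$ be the unions of the selected prefixes.

An upper list \emph{overflows} at $z$ if $z_a$ exceeds the key of the first
entry after its prefix. A lower list overflows if $z_a$ is below that key. If
no upper list overflows, all upper hinges outside $U$ vanish at $z$, and
likewise for lower lists. If a list overflows, its whole prefix is violated. By
\eqref{few}, the overflowing prefixes at a minimizer have total length
$O(\kappa)$.

We control the number of rounds through monotonicity. Each hinge term in
\eqref{Phi} is a maximum of nondecreasing functions of single coordinates, or a
maximum of nonincreasing ones. Such a maximum is submodular, so every
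$\Phi=\Phi_{U,D}$ satisfies
$\Phi(z\wedge z')+\Phi(z\vee z')\le\Phi(z)+\Phi(z')$. Suppose that $z$
minimizes $\Phi$ and $z'$ minimizes $\Phi+H$, where $H$ is a sum of further
upper hinges. Then $\Phi(z\wedge z')\le\Phi(z')$ and $H(z\wedge z')\le H(z')$,
so $z\wedge z'$ also minimizes $\Phi+H$. When lower hinges are added, the same
holds for $z\vee z'$. This justifies two nested loops.

\emph{Inner loop.} Keep $D$ fixed. Minimize $\Phi_{U,D}$, and replace the result
by its coordinatewise minimum with the previous point of this run of the loop,
if any. Double the prefix of every overflowing upper list, and repeat until
none overflows. The last point minimizes $\Phi_{*,D}$, and
$\min\Phi_{U,D}=\min\Phi_{*,D}$.

\emph{Outer loop.} Run the inner loop, and replace the result by its
coordinatewise maximum with the previous point of the outer loop, if any.
Double the prefix of every overflowing lower list, and repeat until none
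overflows. At the end, $\min\Phi_{U,D}=\min\Phi_{*,D}=\min\Phi_{*,*}$.

The points in one run of the inner loop decrease. So a list that overflows in
round $j$ has overflowed in all earlier rounds, and its prefix has length at
least $2^{j-1}$. By \eqref{few} there are $O(\log n)$ rounds. The same argument
applies to the outer loop. Each round adds $O(\kappa)$ hinges, so
$|U|+|D|=O(\kappa\log^2n)$ throughout.

To minimize $\Phi_{U,D}$, enlarge $O$ by the nodes to which the vertices of the
selected hinges belong, and form the larger skeleton. Express each selected
hinge by \eqref{gadget} with $u=o$, using $[t-x]_+=[x-t]_+-x+t$ for lower
hinges. Divide the objective by $\Delta$. The result is a linear instance of
size $O(\kappa\log^3n)$ and bounded treewidth, whose feasible set is bounded
below. By \eqref{small}, its forces are integers of magnitude $n^{O(1)}$.
Section~\ref{sec:linear} returns an exact minimizer and an integral optimal
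flow for it.

The last such flow, multiplied by $\Delta$ and restricted to skeleton arcs,
belongs to a $\Delta$-certificate. To see this, let $x$ minimize the full
rounded problem. Since $\min\Phi_{U,D}=\min\Phi_{*,*}$, the point $x$ also
minimizes the restricted problem, and the unselected hinges vanish at $x$. By
complementary slackness, the flow uses only arcs that are tight at $x$, and its
net inflow at $v$ is minus a subgradient of the restricted loss. Zero is a
subgradient of each unselected hinge, so this inflow lies in
$-\partial\hat h_v(x_v)$.

Every skeleton arc lies within a bag, so fusing takes $O(\kappa\log^3n)$
updates. Altogether, a phase costs $\kappa\polylog n$ apart from operation (d)
and the calls to the integer solver. By Section~\ref{sec:linear}, these calls
have total size $\kappa\polylog n$. Summing with \eqref{budget} proves the
deterministic bound of Theorem~\ref{main}. When the positive weights are within
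a polynomial factor, Appendix~\ref{app:ds} lowers the total cost of (d) to
$n\polylog n$, which proves the other bound.

\section{Integer Forces and Real Lengths}\label{sec:linear}
We are given an instance of \eqref{normal} of size $s\le N^{O(1)}$ and bounded
treewidth, with $w=0$ and integers $|b_v|\le N^{O(1)}$. In place of the box
constraints, we assume that the feasible set is bounded below and that a
minimizer exists. We show how to find one with $s\polylog N$ operations, plus
calls to the integer solver on bounded-treewidth graphs of total size
$O(s\log s)$. One more call, on the tight arcs with zero costs, then gives an
integral optimal flow.

\subsection{Splitting Vertices and Removing Ties}
Take a balanced decomposition. For each arc, attach a new leaf whose bag
consists of its two ends. Nodes still have $O(1)$ children. The \emph{split
graph} has one copy of a vertex for each bag that contains it. Each original
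arc joins the two copies in its leaf. Copies of one vertex in adjacent nodes
are joined by a \emph{link}, which is a pair of opposite arcs of length zero.
Let $\nu=O(s)$ be an integer, at least $5$, that exceeds the numbers of copies
and of arcs.

Give the highest copy of each $v\ne o$ the force $\nu b_v-1$. Give all other
copies the force $-1$, except that the highest copy of $o$ receives the force
that makes the total zero. Reducing modulo $\nu$ shows that
\begin{equation}\label{nonzero}
\text{every nonempty proper set of copies has nonzero total force.}
\end{equation}
We maximize the sum of force times value over the split graph, identifying
solutions that differ by a constant. A maximizer $\xs$ exists because the
original feasible set is bounded below.

This maximizer solves the original instance. The copies of a nonempty vertex
set $S\not\ni o$ have total force $\nu b(S)-j$ with $0<j<\nu$. By integrality,
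$b(S)\le0$ if $S$ can be raised at $\xs$, and $b(S)\ge0$ if $S$ can be lowered.
Every feasible direction is a nonnegative combination of such moves, one for
each of its level sets.

Now suppose that two feasible length vectors differ by at most $\eta$ on every
arc. We claim that their maximizers $x$ and $x'$ satisfy
\begin{equation}\label{stable}
|(x_i-x_j)-(x'_i-x'_j)|\le\nu\eta\qquad\text{for all copies }i,j .
\end{equation}
Otherwise two consecutive values of $\delta=x'-x$ are more than $\eta$ apart,
and this gap defines a cut. By \eqref{nonzero}, the optimal flows of both
problems cross the cut in the same direction. An arc $(i,j)$ that carries the
first flow has $\delta_j-\delta_i\le\eta$, and one that carries the second has
$\delta_j-\delta_i\ge-\eta$. Either direction therefore gives a contradiction.
Taking $\eta=0$ shows that maximizers are unique.

Let $\sigma_e$ be the slack of an original arc $e$ at $\xs$. We will delete
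arcs with $\sigma_e>0$. This keeps $\xs$ and its optimal flow, so
\eqref{stable} continues to hold. The split graph stays connected by
\eqref{nonzero}.

\subsection{Moving the Lengths onto Links}
Build a spanning tree of the split graph from the bottom up. Start with all
surviving original arcs, which are disjoint. At each node, add the links to its
children one at a time, skipping those that would close a cycle. Let $\pi$ be a
vector at which all tree arcs are tight, and change variables to $\xi=x-\pi$.
All original arcs now have length zero. A link requires $\xi_i-\xi_j$ to equal
$\pi_j-\pi_i$, a number that we call its \emph{twist}.

We do not store $\pi$. Each node records which of its copies are connected
within its subtree, the differences of $\pi$ among them, the twists of the
links to its children, and the largest absolute twist in its subtree. These
records follow in $O(1)$ time from those of the children. So a deletion costs
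$O(\log s)$.

Suppose copies $i$ and $j$ are connected within the subtree of $P$. Then
$\xi^\star_i-\xi^\star_j$ is a signed sum of slacks along a tree path in that
subtree. Let $T$ be the largest absolute twist overall. We obtain
\begin{equation}\label{twist}
|\xi^\star_i-\xi^\star_j|\le\nu\max_{e\text{ below }P}\sigma_e,
\qquad\qquad \max_e\sigma_e\le\nu T,
\end{equation}
where the maxima run over surviving arcs. The second bound is \eqref{stable}
applied to the all-zero lengths, whose maximizer is constant. The first bound
applies in particular to the twists of the links from $P$ to its children. Thus
a large twist shows that an arc of large slack lies below $P$. If $T=0$, then
$\xs=\pi$ up to a constant, and we are done.

\subsection{One Round of Deletions}
Suppose $T>0$, and put $\epsilon=T/\nu^4$. Call a link \emph{large} if its
absolute twist is at least $\epsilon/\nu$. For both arcs of a large link, round
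the length up to a multiple of $\epsilon$ and add $\epsilon$. Set all other
lengths to zero. No length changes by more than $2\epsilon$. A simple cycle
that uses a large link does not get shorter, and any other cycle now has length
zero. So the rounded instance is feasible. Let $\bar\xi$ be its maximizer.

Call a node \emph{open} if its subtree contains a large link, and
\emph{closed} otherwise. The \emph{terminals} of a closed node $Q$ are its own
copies. Consider a connected component of the split graph within the subtree of
$Q$. On it,
\begin{equation}\label{maxp}
\bar\xi\text{ lies between its least and greatest values at the terminals of
that component.}
\end{equation}
Indeed, all lengths there are zero, so the set of copies above this range could
be both raised and lowered. It would have zero force, contrary to
\eqref{nonzero}. The same holds below the range.

We replace the subtree of a closed node by a network of constant size,
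following~\cite{hknr}. The network of $Q$ is built from its terminals, its arc
if it is a leaf, the networks of its children, and the links to them, all with
length zero. Call a set \emph{admissible} if no arc enters it. For each subset
$S$ of the terminals, consider the admissible sets whose terminals are exactly
$S$. If there are any, let $C_S$ be the smallest one of maximum total force.
Merge nonterminals that lie in the same sets $C_S$, adding their forces and
discarding duplicate arcs. With $k$ terminals, at most $k+2^{2^k}$ vertices
remain. This takes $O(1)$ time per node and does not involve the twists. So we
maintain the networks of all nodes at a cost of $O(\log s)$ per deletion.

We check by induction that merged vertices have equal values in $\bar\xi$ when
$Q$ is closed. Admissible sets are closed under union and intersection, and
force is additive. So $C_S$ is well defined, and $S\subseteq S'$ implies
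$C_S\subseteq C_{S'}$. Let $\alpha$ and $\beta$ be the least and greatest
terminal values, and let $S_\theta$ be the set of terminals with value at least
$\theta$. Since the sets $C_{S_\theta}$ are nested, there is a feasible vector
with values in $[\alpha,\beta]$ whose upper level set at each
$\theta\in(\alpha,\beta]$ is $C_{S_\theta}$. It agrees with $\bar\xi$ on the
terminals and is constant on merged classes. By \eqref{maxp}, $\bar\xi$ also
takes its values in $[\alpha,\beta]$, and its level sets are admissible.
Integrating over $\theta$ shows that the new vector is at least as good. By
uniqueness it equals $\bar\xi$.

The open nodes and the networks of their closed children therefore form an
instance with maximizer $\bar\xi$. It has bounded treewidth, and its size is
proportional to the number of open nodes. In units of $\epsilon$, its lengths
are integers of magnitude $O(\nu^4)$, which binary search finds. The integer
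solver returns an optimal flow. By \eqref{nonzero} the support of this flow is
connected and spanning, so we can read off $\bar\xi$ along it.

We now delete every original arc whose slack at $\bar\xi$ exceeds
$3\nu\epsilon$. To find these arcs, descend from the open nodes, undoing the
merges as we go. Enter a closed node only if two of its terminals in one
component differ by more than $3\nu\epsilon$. By \eqref{maxp}, the descent
reaches every arc to be deleted. By \eqref{stable}, each deleted arc has
$\sigma_e>0$, and each survivor has $\sigma_e\le5\nu\epsilon$. By
\eqref{twist}, the next value of $T$ is at most $5\nu^2\epsilon\le T/\nu$.

Finally we count the work. By \eqref{stable} and \eqref{twist}, every node that
is open or entered lies above an arc with
\[
T/\nu^6\ \le\ \sigma_e\ \le\ \nu T .
\]
Since $\sigma_e$ is fixed, an arc meets this condition in at most eight rounds.
It has $O(\log s)$ ancestors. So $O(s\log s)$ nodes are open or entered over
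all rounds, which gives the bounds stated at the start of this section.

\section{Concluding Remarks}\label{sec:end}
The paper contributes the following.
\begin{itemize}\itemsep0pt
\item An exact almost-linear algorithm for piecewise quadratic losses with
piecewise linear penalties at bounded treewidth, and hence for minimum-cost
flow with real data on these graphs.
\item A rounding of quadratic losses whose error \eqref{prox} is charged only to
vertices with significant force. It extends Orlin's bound to quadratic vertex
losses on all graphs.
\item A monotone doubling search that finds the relevant pieces of the rounded
losses in $O(\log^2n)$ rounds without reading the others.
\item A representation of real lengths by twists, under which the work at each
length scale is charged to arcs that are about to be deleted.
\end{itemize}

The results have limits. The constant in Theorem~\ref{main} grows at least
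doubly exponentially with $\tau$ in our analysis, and we make no claim about
practical speed. The penalties must be piecewise linear. With a quadratic
penalty, one fusion can move a long chain of vertices without fixing any
constraint along it, and our charging argument does not pay for that. The
high-order and multivariate penalties of~\cite{lariat} are not covered either,
since the level-set argument behind \eqref{exchange} relies on difference
constraints.

\appendix

\section{Tracking Quiet Nodes with a Kinetic Tournament}\label{app:ds}
Each node $P$ stores $d_P$ on its bag. For each $a$ in the bag it also stores
the current line, as a function of $\Delta$, of each of the envelopes
\[
A_P(a)=\min_v\{y_v+\Delta r_v+d_P(v,a)\},\qquad
B_P(a)=\max_v\{y_v-\Delta r_v-d_P(a,v)\}.
\]
Here $v$ ranges over the anchored vertices that belong to $P$, together with
$o$ at the top node. The vertex that attains an envelope is its \emph{winner}.
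Ties go to the larger $r_v$ and then to the smaller index.

A path that leaves $G_Q$ passes through the bag of $Q$. So a winner at $P$ that
belongs to a descendant $Q$ is also a winner at $Q$. The records of $P$
therefore follow in $O(1)$ time from those of its children and from its own
arcs and loads. An update recomputes one path to the top, which gives (c).

For (b), the first hinge is the innermost one of the winner. Temporarily move
that vertex to its next kink, recompute the path up to $P$, and repeat. Undo
these changes afterwards.

The criterion \eqref{Lambda} applies to $G_P$ as well. Thus $P$ fails to be
quiet exactly when a floating vertex belonging to it has $|b_v|>\Delta$, or two
anchored ones satisfy $y_v-\Delta r_v>y_u+\Delta r_u+d_P(u,v)$. A shortest path
for such a pair either stays within a child or meets the bag of $P$ at some
$a$. In the latter case $B_P(a)>A_P(a)$.

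Let $\mu_P$ be the maximum of the following numbers: zero, the values $\mu$ of
the children, the $|b_v|$ of floating vertices with home $P$, and the values of
$\Delta$ at which the current lines of $A_P(a)$ and $B_P(a)$ cross. We omit a
pair of lines that both come from $o$. Then $P$ is quiet exactly when
$\mu_P\le\Delta$, which gives (a). At the top node, $\mu\le\Lambda$ always
holds, and $\Lambda\le\Delta$ exactly when $\mu\le\Delta$.

For (d), each node stores its \emph{expiry}. This is the largest smaller value
of $\Delta$ at which one of its $O(1)$ candidate lines displaces a winner. Each
node also stores the largest expiry in its subtree. To lower $\Delta$, pass
through the expiries in order, and at each one recompute the expired nodes and
their ancestors. To stop at $\Lambda$, continue until the next expiry is at
most the value $\mu$ at the top. The current lines are then valid at $\mu$, so
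$\Lambda=\mu$. When $\Lambda=0$, the final point is obtained from the top down:
$x_a$ is the minimum of $A_P(a)$ and of $x_{a'}+d_P(a',a)$ over
$a'\in\partial P$.

Call a change of winner caused by lowering $\Delta$ an \emph{event}. Each
expiry is an event and costs $O(\log n)$, so it remains to count events. Let
$E_P$ be the number of events at $P$. The updates in its subtree divide the run
into $u_P$ periods. Within a period the lines are fixed, so each vertex wins
each of the $2k$ envelopes during at most one interval.

Fix $j\ge1$, and let $Q$ range over the at most $2^j$ nodes that are $j$ levels
below $P$. A winner at $P$ has its home above these nodes, or was a winner at
some $Q$ when the period began, or became one through an event at $Q$. Hence
\[
E_P\le2k\Big(3k\,2^ju_P+\sum_QE_Q\Big).
\]
On each level, $\sum_Pu_P=O(n+\#\text{updates})$. Let $h=O(\log n)$ be the
depth. Summing over a level and unrolling the recurrence bounds its events by
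$(n+\#\text{updates})\,2^j(2k)^{h/j+O(1)}$. The choice
$j=\lceil\sqrt h\,\rceil$ proves (d).

Now suppose that the positive weights are within a factor $N^{O(1)}$ of the
smallest one, $w_{\min}$. Fusing preserves this property. Let $\tilde r_v$ be
the largest number of the form $2^{-i}/w_{\min}$ that is at most $r_v$. Move
the two innermost kinks of $\hat h_v$ to $y_v\pm\Delta\tilde r_v$. Use these
kinks to define $\Lambda$, quiet nodes and the envelopes, and double the
initial $\Delta$.

Since $r_v/2<\tilde r_v\le r_v$, property \eqref{round} still holds. A vertex
outside its innermost kinks has force above $\Delta/2$, so the other arguments
change only in their constants. There are now $O(\log N)$ slopes, and each
event increases the slope of a winner. Therefore $E_P=O(u_P\log N)$, and the
total cost of (d) is $(n+\#\text{updates})\polylog N$.

\section{Bounds on the Solution and on Intermediate Numbers}\label{app:bounds}
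Suppose that \eqref{normal}, without box constraints, has a minimizer. We show
that it has one with
\[
|x_v|\le M=1+\sum_{(u,v)}|c_{uv}|+\|b\|_1/w_{\min},
\]
where the last term is omitted if no weight is positive. Consider the connected
components of tight arcs at a minimizer. Values within a component differ by at
most $\sum|c_{uv}|$. A component without $o$ can move in both directions, so
its total force is zero. If it contains an anchored vertex, the $w$-weighted
mean of its values is therefore at most $\|b\|_1/w_{\min}$ in magnitude.
Otherwise it can be shifted at no cost, until one of its vertices reaches zero
or it joins another component. Finitely many such shifts give the bound.

Now let the input be rational. Every arc added by fusing, and every offset
$\ell_v$, is an integer combination of input lengths with magnitude at most
$2M$. So distances, fused loads and $\Lambda$ have polynomial encoding length.
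After the first phase begins, each value of $\Delta$ is a value of $\Lambda$
halved $O(n\log n)$ times. Kinks, keys and twists are sums of polynomially many
terms, each obtained from these numbers and from integers of magnitude
$N^{O(1)}$ by a constant number of operations. None of them is written back
into the instance. Hence all numbers keep polynomial length.

\end{document}
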